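# Deterministic Identification for the ISI-Poisson Channel When Molecules Are Counted More Than Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson channel with inter-symbol interference (ISI) describes a molecular receiver by its taps and treats successive counts as independent. A receiver that does not absorb molecules can count the same molecule several times. Each count keeps its Poisson law, but the counts become dependent. We ask how this changes the deterministic identification (DI) capacity in the scale $2^{(n\log n)R}$, for fixed release constraints and fixed, independent background noise. When each molecule is counted a bounded number of times and the memory is $K=o(n)$, we determine the capacity for every law of the counting times. It is a spectral integral involving the joint cumulants of the counts, and the taps do not determine it. In an idealized closed loop with smoothly distributed lap times and $K=n^\kappa$, $0<\kappa<1$, the capacity is $(1-\kappa)/2$, while independent counts with the same taps give zero. We also solve a case with unboundedly many counts: Brownian molecules and a passive sphere of radius $\sqrt K$ whose surface is at a fixed distance from the transmitter. Its capacity is $1/2-\kappa/4$, while independent counts give $1/2-\kappa/2$.

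## 1 Introduction

In many molecular communication (MC) tasks, a device waits for one particular signal and has no use for the others. Identification [2] formalizes this situation: the receiver decides only whether a message of its choice was sent. With deterministic encoding and continuously adjustable release rates, the number of identifiable messages can grow as $2^{(n\log n)R}$ in the codeword length $n$.

Salariseddigh, Jamali, Pereg, Boche, Deppe and Schober [1] studied this problem for a Poisson channel with $K=n^\kappa$ ISI taps. The tap $p_k$ is the probability that a molecule is observed $k$ slots after its release. This definition applies to absorbing, transparent and reactive receivers alike. Their channel law also makes the counts independent given the input, which they justify for absorbing receivers.

A molecule that survives its observation, however, can contribute to several taps. The resulting dependence is familiar in channel modeling, where it has been studied through the sample spacing needed for approximate independence [3, 4] and as colored counting noise [5]. We ask: **if the taps are held fixed, what does counting the same molecule again do to the DI capacity?**

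### 1.1 Related Work on Identification Capacity

Super-exponential DI codes for the memoryless Poisson channel were given in [6], and for general channels with finite output in [7]. Building on the galaxy codes of [8], Colomer, Deppe, Boche and Winter used layered spherical codes to prove that the Gaussian [9] and memoryless Poisson [10] channels have capacity $1/2$.

For the ISI-Poisson channel, [1] gives the bounds $(1-\kappa)/4$ and $3/2+\kappa$, with proofs that treat the first tap as a positive constant. The upper bound was lowered to $(1+\kappa)/2$ in [11], and a lower bound of $1/4$ for a diffusion model without ISI appears in [12]. All these Poisson models have conditionally independent outputs.

For Gaussian noise with memory, [13] gives capacity bounds, and [14] obtains capacity $1/2$ under weak assumptions on the noise. There the noise does not depend on the message. In our setting, the dependence between the counts itself carries information about the message. To our knowledge, DI with such counts has not been studied.

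### 1.2 Contributions

- ◆ **Capacity for boundedly many counts.** If each molecule is counted at most $m$ times, with $m$ fixed and $K=o(n)$, Theorem 1 gives the logarithm of the optimal codebook size to within $o(n\log n)$.
- ◆ **What the taps determine.** In this class, independent counts are the worst case for given taps. If the taps sum to at most one, we also find the best case, and two counts per molecule attain it (Corollary 1). In an idealized loop, repeated counting raises the capacity from $0$ to $(1-\kappa)/2$ (Corollary 2).
- ◆ **Capacity of the passive sphere.** For a sphere of radius $n^{\kappa/2}$ at a fixed gap from the transmitter, the capacity is $1/2-\kappa/4$. Assuming independence doubles the loss caused by ISI (Theorem 2).
- ◆ **Proof techniques.** The codebook adapts the layering idea of [8–10] to an arbitrary quadratic form. Two steps are new. The first is a decoder whose mean is nearly linear in the input and whose variance bound does not deteriorate with $K$; it is built from the classical Appell polynomials [15]. The second is a converse in which returning molecules conceal the release time of a new one.

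### 1.3 Organization

Section 2 defines the channels and codes. Section 3 states and proves the results, and Section 4 lists open questions. Three computations are placed in the appendices.

### 1.4 Notations

We write $[\![n]\!]=\{1,\dots,n\}$, and $\log$ has base 2. Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the all-one vector, and $\mathbf 1_E$ is the indicator vector of $E$. For a positive semidefinite matrix $G$, let $\langle u,v\rangle_G=u^{\mathsf T}Gv$ and $\|u\|_G^2=\langle u,u\rangle_G$.

The positive constants $\gamma$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameters declared fixed. Throughout, $n$ is sufficiently large.

## 2 System Model and Preliminaries

### 2.1 System Model

Time is measured in slots. The background level $\lambda>0$ and the release constraints $P_{\max},P_{\rm avg}>0$ are fixed.

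On input $x\in\mathbb R_+^n$, the transmitter releases $N_s\sim\mathrm{Pois}(x_s)$ molecules in slot $s$. Each molecule has its own copy of a random set $S\subset\mathbb N_0$, its *trace*, and is counted in the slots $s+S$. The receiver sees

$$
Y_t=Z_t+\sum_{s=1}^n\sum_{i=1}^{N_s}\mathbb 1\{t\in s+S_{s,i}\},\qquad t\in[\![\bar n]\!],\quad \bar n=n+K-1. \tag{1}
$$

Here $1\le K\le n$, $Z_t\sim\mathrm{Pois}(\lambda)$, and all $Z_t,N_s,S_{s,i}$ are independent. The law of $S$ is known to both parties and may depend on $n$. We call this channel $\mathcal P_S$.

Its taps are $p_k=\Pr(k\in S)$, and we put $\hat p(\theta)=\sum_kp_ke^{\mathrm ik\theta}$. By Poisson thinning,

$$
Y_t\sim\mathrm{Pois}\Big(\lambda+\sum_sp_{t-s}x_s\Big).
$$

The channel $\mathcal P_{\rm ind}$ with these marginals and independent outputs is the channel of [1]. For either channel, $V_x$ denotes the law of $Y$.

Thinning also shows that the output of $\mathcal P_S$ is $Y=\sum_E\eta_E\mathbf 1_E$. The sum runs over nonempty $E\subset[\![\bar n]\!]$, and the $\eta_E$ are independent Poisson variables with means

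$$
\nu_x(E)=\lambda\mathbb 1\{|E|=1\}+\sum_sx_s\Pr\big((s+S)\cap[\![\bar n]\!]=E\big). \tag{2}
$$

We study two families of traces.

**Bounded traces.** Here $S\subset\{0,\dots,K-1\}$ and $|S|\le m$ for a fixed $m$. This describes a detector that registers passages or binding events, at most $m$ for each molecule. With $S'$ an independent copy of $S$, define

$$
\phi_\ell=\mathbb E\big[2^{|S\cap(S'+\ell)|}\big]-1,\qquad \Phi(\theta)=\sum_{|\ell|<K}\phi_\ell e^{\mathrm i\ell\theta}.
$$

Thus $\phi_\ell$ is the expected number of nonempty common subsets of $S$ and $S'+\ell$. Writing each subset as $W+k$ with $\min W=0$ gives

$$
\Phi(\theta)=\sum_{W:\ \min W=0}\Big|\sum_k\Pr(W+k\subset S)\,e^{\mathrm ik\theta}\Big|^2. \tag{3}
$$

The term $W=\{0\}$ is $|\hat p(\theta)|^2$. Since $\phi_\ell\le2^m\,\mathbb E|S\cap(S'+\ell)|$, we obtain

$$
|\hat p|^2\le\Phi\le m^22^m,\qquad \frac1{2\pi}\int_{-\pi}^{\pi}\Phi\,d\theta=\phi_0\le2^m\|p\|^2. \tag{4}
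$$

**The passive sphere.** Fix a gap $d>0$ and put $r=\sqrt K$. Let $X$ be a standard Brownian motion in $\mathbb R^3$ with $\|X_0\|=r+d$, and set

$$
S=\{k\ge0:\ \|X_{k+1}\|\le r\}. \tag{5}
$$

So the molecules of slot $s$ start at time $s$, and $Y_t$ is sampled at time $t+1$. The trace is not truncated; $K$ is the time scale on which the taps decay.

Let $\sigma_k$ be the probability that exactly one of $k-1$ and $k$ lies in $S$. Put $\omega_k=\min\{1,K/(k+1)\}$ and $\mathcal I=[r+d/2,\ r+3d/2]$.

**Lemma 1.** *The following estimates hold for the passive sphere.*

1. *$\gamma\omega_k^{3/2}\le p_k\le C\omega_k^{3/2}$ for $k\ge0$. Hence $p_0\ge\gamma$ and $\sum_kp_k\le CK$.*
2. *$\sigma_k\le C\omega_k/\sqrt{k+1}$ for $k\ge0$. Hence $\sum_k\sigma_k\le C\sqrt K$.*
3. *$\Pr(\|X_k\|\in\mathcal I)\ge\gamma/\sqrt K$ for $1\le k\le2K$.*
4. *If $X$ starts instead at any radius in $\mathcal I$, the law of the set (5) dominates each of the measures $\gamma\,\mathrm{Law}(1+S)$ and $\gamma\,\mathrm{Law}(2+S)$.*

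The proof is in Appendix C.

### 2.2 DI Coding

**Definition 1.** An $(n,M,e_1,e_2)$ DI code consists of a set $\mathcal C\subset[0,P_{\max}]^n$ of $M$ codewords, each with $\sum_tc_t\le nP_{\rm avg}$, and decoding sets $\mathcal T_c\subset\mathbb N_0^{\bar n}$. For all distinct $c,c'\in\mathcal C$, they must satisfy

$$
V_c(\mathcal T_c)\ge1-e_1,\qquad V_{c'}(\mathcal T_c)\le e_2.
$$

Let $M^*$ be the largest possible $M$. The DI capacity is

$$
\mathbb C_{DI}=\inf_{e_1,e_2>0}\ \liminf_{n\to\infty}\frac{\log M^*}{n\log n}.
$$

From now on, $e_1,e_2>0$ are fixed, with $\varepsilon=1-e_1-e_2>0$.

## 3 DI Capacity with Repeated Counting

### 3.1 Main Results

**Theorem 1 (Bounded Traces).** *Fix $m$. Uniformly over $K\le n$ and all trace laws with $S\subset\{0,\dots,K-1\}$ and $|S|\le m$, the channel $\mathcal P_S$ satisfies*

$$
\log M^*=\frac n{4\pi}\int_{-\pi}^{\pi}\log\big(1+n\Phi(\theta)\big)\,d\theta+O(n\log\log n+K\log n).
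$$

**Theorem 2 (Passive Sphere).** *Fix $d>0$ and let $S$ be given by (5). Uniformly over $1\le K\le n$,*

$$
\log M^*=\begin{cases}\dfrac n2\log\dfrac n{\sqrt K}+O(n\log\log n)&\text{for }\mathcal P_S,\\[3mm] \dfrac n2\log\dfrac nK+O(n\log\log n)&\text{for }\mathcal P_{\rm ind}.\end{cases}
$$

*In particular, for $K=\lceil n^\kappa\rceil$ and $\kappa\in[0,1]$,*

$$
\mathbb C_{DI}(\mathcal P_S)=\frac12-\frac\kappa4,\qquad \mathbb C_{DI}(\mathcal P_{\rm ind})=\frac12-\frac\kappa2.
$$

The lower bounds are proved in Section 3.2 and the upper bounds in Section 3.3.

**Remark 1.** Three cases help to interpret the theorems.

- ◆ **One count.** For $m=1$ we have $\mathcal P_S=\mathcal P_{\rm ind}$ and $\Phi=|\hat p|^2$. For larger $m$, the terms of (3) with $|W|=j$ describe how the input enters the joint cumulants of $j$ distinct counts.
- ◆ **A strong first tap.** Suppose the traces are bounded, $K=o(n)$ and $p_0\ge\gamma$. Jensen's formula gives $\frac1{2\pi}\int\log|\hat p|\ge\log p_0$, so by (4) the capacity is $1/2$.
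- ◆ **Lingering molecules.** In Theorem 2, the expected number of counts of a molecule has order $K$. The expected number of observed boundary crossings is only $O(\sqrt K)$, and it is the crossings that limit identification.

**Corollary 1 (What the Taps Determine).** *In Theorem 1 let $K=o(n)$. Then, up to terms $o(n\log n)$,*

$$
\frac n{4\pi}\int_{-\pi}^{\pi}\log\big(1+n|\hat p|^2\big)\,d\theta\ \le\ \log M^*\ \le\ \frac n2\log\big(1+n\|p\|^2\big). \tag{6}
$$

*The channel $\mathcal P_{\rm ind}$ attains the lower bound. If $\sum_kp_k\le1$, some trace law with the same taps and $|S|\le2$ attains the upper bound.*

*Proof.* The bounds follow from (4) and the concavity of the logarithm. The channel $\mathcal P_{\rm ind}$ is a channel with at most one count per molecule, taps $p_k/m$ and input $mx$. Theorem 1 therefore shows that it attains the lower bound.

For the last claim we may assume $K\ge2$, since the bounds agree for $K=1$. Sort the taps as $q_1\ge\dots\ge q_K$ and put $\tau=\sum_{i\ge2}q_i^2$. Choose $j\ge2$ to maximize $jq_j^2$. Then $\tau\le jq_j^2\log n$.

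Let $k_1<\dots<k_j$ be the positions of the $j$ largest taps. Give probability $q_j$ to each pair $\{k_i,k_{j+1-i}\}$ with $i\le j/2$. Give the rest of each tap to its singleton, and the remaining probability to the empty set. The pairs have distinct differences, so (3) yields

$$
\Phi=|\hat p|^2+\lfloor j/2\rfloor q_j^2\ge|\hat p|^2+\frac{\tau}{3\log n}.
$$

By Parseval's identity and Markov's inequality, the contribution to $\hat p$ of all taps but the largest has modulus at most $\sqrt{\tau\log n}$, except on a fraction $1/\log n$ of the frequencies. Outside this exceptional set,

$$
\|p\|^2=q_1^2+\tau\le2|\hat p|^2+3\tau\log n\le9\,\Phi\log^2n.
$$

Substituting this in Theorem 1 proves the claim. ∎

Consider next an idealized closed loop with the transmitter just downstream of the detector. Each molecule stays on its streamline, has an integer lap time $D$, and is removed after $m$ laps.

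**Corollary 2 (Closed Loop).** *Fix $m\ge2$, $\kappa\in(0,1)$ and a nonzero $C^\infty$ function $g\ge0$ with compact support in $(0,1/m)$. Let $K=\lceil n^\kappa\rceil$, let $\Pr(D=k)$ be proportional to $g(k/K)$, and let $S=\{D,2D,\dots,mD\}$. Then*

$$
\mathbb C_{DI}(\mathcal P_S)=\frac{1-\kappa}2,\qquad \mathbb C_{DI}(\mathcal P_{\rm ind})=0.
$$

*The absorbing receiver, with trace $\{D\}$, also has capacity zero.*

*Proof.* Put $\alpha_k=\Pr(D=k)\le C/K$. Then $\|p\|^2\le C/K$, and (6) gives the upper bound $(1-\kappa)/2$. In (3), the set $W=\{0,k,\dots,(m-1)k\}$ contributes $\alpha_k^2$. Hence $\Phi\ge\sum_k\alpha_k^2\ge1/K$, which gives the matching lower bound.

Summing by parts $j$ times gives $|\hat\alpha(\theta)|\le C_j(K|\sin(\theta/2)|)^{-j}$. Moreover, $\hat p(\theta)=\sum_{\ell=1}^m\hat\alpha(\ell\theta)$. Outside a set of measure $O(K^{-1/2})$, both $n|\hat p|^2$ and $n|\hat\alpha|^2$ are therefore $O(nK^{-j})$. This tends to zero for $j>1/\kappa$, so both remaining capacities vanish. ∎

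The mechanism is that two passages determine the release time even when each passage time, taken alone, is smoothly spread. The receiver cannot tell which counts belong to the same molecule, but it can detect the pairs statistically.

### 3.2 Achievability

**Step 1** constructs, for any quadratic form $G$ of polynomially bounded norm, a codebook of size about $\sqrt{\det(I+nG)}$. **Step 2** chooses $G$ and the decoding metrics for each channel, and bounds the errors.

#### Codebook Construction

Put $\delta_l=(\log n)^{(3/2)^l}$ for $l\ge0$. Let $L$ be the least index with $\delta_L>n^2$, so that $L=O(\log\log n)$.

**Lemma 2.** *Fix $a\in(0,1]$, and let $G$ be a positive semidefinite $n\times n$ matrix with $\|G\|\le n^3$. There is a set $\mathcal C\subset[0,a]^n$ with*

$$
\log|\mathcal C|\ge\tfrac12\log\det(I+nG)-O(n\log\log n),
$$

*together with vectors $w_l(c)\in[-a,a]^n$, for $c\in\mathcal C$ and $l\in[\![L]\!]$, such that $\|w_l(c)\|_G\le\delta_l$ and the following holds. For any distinct codewords $c$ and $c'=c+u$, some $l\in[\![L]\!]$ satisfies*

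$$
\delta_{l-1}\le\|u\|_G\le\delta_l,\qquad \langle w_l(c),u\rangle_G\ge\tfrac12\big(\|u\|_G^2-1\big). \tag{7}
$$

*Proof.* We use that the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$.

For each $l=0,\dots,L$, tile $\mathbb R^n$ by half-open cubes of diameter $\delta_l$. The cubes at distance less than $\delta_l$ from a given cube lie in a ball of radius $3\delta_l$. Their number is therefore at most $(3\sqrt{2\pi e})^n\le13^n$. Color the cubes greedily with $13^n$ colors, so that distinct cubes of one color are at distance at least $\delta_l$.

An *$l$-cell* is a nonempty preimage in $[0,a]^n$ of one of these cubes under $x\mapsto G^{1/2}x$. It inherits the color of the cube. Every $0$-cell lies in a translate of the ellipsoid

$$
\{u:\ u^{\mathsf T}(G/\delta_0^2+I/n)u\le2\},
$$

whose volume is at most $(4\pi e\,\delta_0^2)^{n/2}\det(I+nG)^{-1/2}$. So the number of $0$-cells is at least $(a/(6\delta_0))^n\det(I+nG)^{1/2}$.

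Choose a representative point in every cell, and let $z_l(x)$ be the representative of the $l$-cell containing $x$. Classify the representatives $c$ of the $0$-cells by the colors of their $L+1$ cells and by the integers $\lfloor\|c-z_l(c)\|_G^2\rfloor$, $l\in[\![L]\!]$. The $G$-diameter of $[0,a]^n$ is at most $n^2$, so there are at most $13^{n(L+1)}(n^4+1)^L$ classes. Let $\mathcal C$ be a largest class, and put $w_l(c)=z_l(c)-c$. The bounds on $|\mathcal C|$ and $w_l(c)$ follow.

Distinct $c,c'\in\mathcal C$ lie in different $0$-cells. They lie in the same $L$-cell, because their colors agree and $\delta_L>n^2$. Let $l$ be the least level at which they share a cell, and let $z$ be the representative of that cell. Then $\delta_{l-1}\le\|u\|_G\le\delta_l$, and

$$
2\langle z-c,u\rangle_G=\|u\|_G^2+\|c-z\|_G^2-\|c'-z\|_G^2\ge\|u\|_G^2-1.\qquad∎
$$

#### Encoding

Messages are identified with the points of $\mathcal C$. We shall take $a\le\min\{1,P_{\max},P_{\rm avg}\}$, so both release constraints hold.

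#### Decoding

**Lemma 3.** *For each channel in Theorems 1 and 2, there are such a constant $a$ and a matrix $G$ as in Lemma 2 with two properties.*

1. *$\frac12\log\det(I+nG)$ is at least the main term in the theorem, minus $O(n)$.*
2. *For all $c\in[0,a]^n$ and $w\in[-a,a]^n$, there is a function $T_{c,w}(Y)$ such that, for every input $c'=c+u\in[0,a]^n$,*

$$
\big|\mathbb E_{c'}T_{c,w}-\langle w,u\rangle_G\big|\le\tfrac18\|u\|_G^2,\qquad \mathrm{Var}_{c'}T_{c,w}\le C\big(\|w\|_G^2+\|u\|_G^2\big). \tag{8}
$$

*Proof for bounded traces.* Take

$$
G=(\phi_{s-t})_{s,t\in[\![n]\!]},\qquad a=\min\{P_{\max},\ P_{\rm avg},\ (8m^{m+1}2^m)^{-1}\}.
$$

By (4), $\|G\|\le m^22^m$. Property 1 follows from the Szegő-type estimate

$$
\frac n{2\pi}\int_{-\pi}^{\pi}\log(1+n\Phi)\,d\theta\ \le\ \log\det(I+nG)\ \le\ \frac{\bar n}{2\pi}\int_{-\pi}^{\pi}\log(1+n\Phi)\,d\theta, \tag{9}
$$

which is proved in Appendix B.

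For nonempty $A\subset[\![\bar n]\!]$, put

$$
\mu_A(u)=\sum_{s=1}^nu_s\Pr(A\subset s+S),\qquad b_A=\mu_A(\mathbf 1),\qquad h_A=\max_{\emptyset\ne B\subset A}|\mu_B(u)|.
$$

Both $\mu_A$ and $b_A$ vanish when $|A|>m$. By the definition of $\phi_\ell$,

$$
\sum_A\mu_A(w)\mu_A(u)=\langle w,u\rangle_G.
$$

We have $b_A\le\mathbb E|S|\le m$. Hence $|\mu_A(w)|\le ab_A$ and $h_A\le am\le1$. A trace has at most $2^m$ subsets, so for nonempty $B$,

$$
\sum_{A\supset B}b_A\le2^mb_B\le m2^m. \tag{10}
$$

Consequently,

$$
\sum_Ab_Ah_A^2\le\sum_B\mu_B(u)^2\sum_{A\supset B}b_A\le m2^m\|u\|_G^2. \tag{11}
$$

To define the metric, we use polynomials in commuting variables $\zeta_1,\dots,\zeta_{\bar n}$ subject to $\zeta_k^2=0$. Let $(\cdot,\cdot)$ be the inner product in which the monomials $\zeta^A=\prod_{k\in A}\zeta_k$ are orthonormal. Set

$$
\mu(u)=\sum_{A\ne\emptyset}\mu_A(u)\zeta^A,\qquad \chi_E=\sum_{\emptyset\ne A\subset E}\zeta^A,\qquad \Pi=\prod_k(1+Y_k\zeta_k).
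$$

Since $1+Y_k\zeta_k=(1+\zeta_k)^{Y_k}$, we have $\Pi=\prod_E(1+\chi_E)^{\eta_E}$. The Poisson generating function and (2) give

$$
\mathbb E_x\Pi=\exp\Big(\sum_E\nu_x(E)\chi_E\Big)=\exp\Big(\lambda\sum_k\zeta_k+\mu(x)\Big).
$$

All these exponential series terminate. Define

$$
T_{c,w}=\Big(\mu(w),\ \Pi\,e^{-\lambda\sum_k\zeta_k-\mu(c)}\Big). \tag{12}
$$

This is a polynomial of degree at most $m$ in the counts, and $\mathbb E_{c'}T_{c,w}=(\mu(w),e^{\mu(u)})$.

The coefficient of $\zeta^A$ in $e^{\mu(u)}$ is the sum of $\prod_B\mu_B(u)$ over the partitions of $A$ into blocks $B$. The one-block partitions contribute $\langle w,u\rangle_G$ to the mean. For $|A|\le m$ there are at most $m^m$ other partitions. Each gives a product of modulus at most $h_A^2$, because it has at least two factors and $h_A\le1$. By (11), their total contribution to the mean has modulus at most

$$
a\,m^m\sum_Ab_Ah_A^2\le a\,m^{m+1}2^m\|u\|_G^2\le\tfrac18\|u\|_G^2.
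$$

This is the first bound in (8). The variance bound is proved in Appendix A.

*Proof for the two sphere channels.* Take $a=\min\{1,P_{\max},P_{\rm avg}\}$ and use only $Y'=(Y_1,\dots,Y_n)$. Its mean is $\lambda\mathbf 1+Hx$, where $H=(p_{t-s})_{t,s}$ is lower triangular.

For both channels, the covariance of $Y'$ has the form $\lambda I+\sum_sx_s\Sigma_s$ with $\Sigma_s\succeq0$. For $x\in[0,a]^n$ it is therefore dominated by its value $\Sigma$ at $x=\mathbf 1$. Put

$$
G=H^{\mathsf T}\Sigma^{-1}H,\qquad T_{c,w}=w^{\mathsf T}H^{\mathsf T}\Sigma^{-1}(Y'-\lambda\mathbf 1-Hc).
$$

Then $\|G\|\le n^2/\lambda\le n^3$. The metric has mean $\langle w,u\rangle_G$ and variance at most $\|w\|_G^2$, so (8) holds.

Finally, $\det G=p_0^{2n}/\det\Sigma$, and $p_0\ge\gamma$ by Lemma 1. For $\mathcal P_{\rm ind}$, the matrix $\Sigma$ is diagonal with entries at most $\lambda+\sum_kp_k\le CK$. For $\mathcal P_S$, pass to the variables $Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1}$. This preserves the determinant of the covariance, and each new variable has variance at most $2\lambda+\sum_k\sigma_k\le C\sqrt K$. Hadamard's inequality gives $\det\Sigma\le(C\sqrt K)^n$. In both cases, property 1 follows from $\det(I+nG)\ge n^n\det G$. ∎

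The decoding set of a codeword $c$ is

$$
\mathcal T_c=\big\{y:\ T_{c,w_l(c)}(y)\le\delta_{l-1}^2/8\ \text{ for all }l\in[\![L]\!]\big\}.
$$

#### Error Analysis

If $c$ is sent, the $l$-th metric has mean zero and variance at most $C\delta_l^2=C\delta_{l-1}^3$. By Chebyshev's inequality, the type I error is at most $\sum_lC/\delta_{l-1}=O(1/\log n)$.

If $c'\ne c$ is sent, choose $l$ as in (7). By (8), the $l$-th metric has mean at least

$$
\tfrac38\|u\|_G^2-\tfrac12\ge\delta_{l-1}^2/4
$$

and variance at most $C\delta_{l-1}^3$. The type II error is therefore at most $C/\delta_{l-1}=O(1/\log n)$.

Together with Lemmas 2 and 3, this proves the lower bounds in both theorems.

### 3.3 Converse Proof

As in [7, 11], we start from the separation of output laws: distinct codewords satisfy $\|V_c-V_{c'}\|_1\ge2\varepsilon$. **Step 1** bounds the number of codewords in a box by the Fisher information at its lowest corner. **Step 2** estimates that information for each channel.

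For both $\mathcal P_S$ and $\mathcal P_{\rm ind}$, the probability $V_x(y)$ is positive and smooth in $x\in\mathbb R_+^n$. Define the Fisher matrix $J_x$ by

$$
\|u\|_{J_x}^2=\sum_y\frac{(\partial_uV_x(y))^2}{V_x(y)},\qquad \partial_u=\sum_tu_t\frac{\partial}{\partial x_t}.
$$

**Lemma 4.** *Let $x\in\mathbb R_+^n$, and let $\Delta$ be a diagonal matrix with positive diagonal. Suppose that the points of $\mathcal C\subset x+\Delta[0,1]^n$ have output laws at mutual $\ell_1$-distance at least $\varepsilon$. Then, with $F=\Delta J_x\Delta$,*

$$
|\mathcal C|\le(4/\varepsilon)^n\det(I+nF)^{1/2}.
$$

*Proof.* Raising the input by $v\in\mathbb R_+^n$ adds independent counts. Thus $V_{x+v}=V_x*Q_v$, where the probability law $Q_v$ does not depend on $x$. Differentiating in $x$ and applying the Cauchy–Schwarz inequality gives

$$
\|\partial_uV_{x+v}\|_1\le\|\partial_uV_x\|_1\le\|u\|_{J_x}.
$$

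Integration along the segment between two points $c,c'$ of $\mathcal C$ now gives $\varepsilon\le\|c-c'\|_{J_x}$.

Hence the translates of the ellipsoid $\{v:v^{\mathsf T}(F+I/n)v<\varepsilon^2/4\}$ by the points $\Delta^{-1}(c-x)$ are disjoint. They lie in the ball of radius $2\sqrt n$ about the origin. Comparing volumes proves the lemma. ∎

For $\mathcal P_S$, let $V_x^t$ be the output law when one extra molecule is released in slot $t$. The Poisson law of $N_t$ gives

$$
\frac{\partial V_x}{\partial x_t}=V_x^t-V_x,\qquad \hat N_t:=\mathbb E_x[N_t\mid Y]=x_t\frac{V_x^t(Y)}{V_x(Y)}. \tag{13}
$$

#### Bounded Traces

Take $x=0$ and $\Delta=P_{\max}I$. The following is the usual second-moment calculation for a planted random set; compare [16].

Under $V_0$ the counts are independent $\mathrm{Pois}(\lambda)$ variables, and $V_0^t(y)/V_0(y)=\mathbb E\prod_{k\in t+S}(y_k/\lambda)$. Expanding the product and using (13),

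$$
\frac{\partial_uV_0(y)}{V_0(y)}=\sum_{A\ne\emptyset}\mu_A(u)\prod_{k\in A}\Big(\frac{y_k}\lambda-1\Big).
$$

The products on the right are orthogonal under $V_0$, with second moments $\lambda^{-|A|}$. Hence $J_0\preceq\max\{1,\lambda^{-m}\}\,G$, where $G=(\phi_{s-t})$. Lemma 4 gives

$$
\log M^*\le\tfrac12\log\det(I+nG)+O(n).
$$

By (9) and (4), this completes the proof of Theorem 1. ∎

#### The Passive Sphere

Here the limiting noise comes from the transmitter's own earlier molecules, so we need corners $x$ other than the origin. For $i<n$, let $\Gamma_i$ be the expected number of molecules, under input $x$, that were released in slots $s\le i-2$ and have radius in $\mathcal I$ at time $i-1$.

**Lemma 5.** *If $\Gamma_i>0$, then $\big\|\sqrt{V_x^i}-\sqrt{V_x^{i+1}}\big\|\le C/\sqrt{\Gamma_i}$.*

*Proof.* Draw one molecule from the normalized intensity of those that define $\Gamma_i$. Let $\Xi$ be the set of slots up to $i-2$ in which it was counted. Let $S,S'$ be independent traces, independent of $\Xi$. All indicator vectors below are restricted to $[\![\bar n]\!]$.

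Fix $j\in\{i,i+1\}$. By the Markov property and Lemma 1(4), the intensity of the molecules' sets of counting slots dominates $\gamma\Gamma_i\,\mathrm{Law}(\Xi\cup(j+S))$. So $Y$ is distributed as the sum of a $\mathrm{Pois}(\gamma\Gamma_i)$ number of independent copies of $\mathbf 1_\Xi+\mathbf 1_{j+S}$ and an independent remainder.

The $\chi^2$-divergence of $\mathrm{Pois}(\gamma\Gamma_i)+1$ from $\mathrm{Pois}(\gamma\Gamma_i)$ is $1/(\gamma\Gamma_i)$, and it bounds the squared Hellinger distance. By data processing, adding one more copy changes the law of $Y$ by at most $(\gamma\Gamma_i)^{-1/2}$ in Hellinger distance. The same holds for $Y$ plus any independent vector.

Now let $Q$ be the law of the independent sum

$$
Y+\mathbf 1_\Xi+\mathbf 1_{i+S}+\mathbf 1_{i+1+S'}.
$$

The past $\Xi$ can be attached to either of the two futures. Taking $j=i+1$ shows that $Q$ is within $(\gamma\Gamma_i)^{-1/2}$ of $V_x^i$. Taking $j=i$ shows the same for $V_x^{i+1}$. The triangle inequality finishes the proof. ∎

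*Reduction to one box.* Raise every codeword entry below $n^{-3}$ to $n^{-3}$. The expected number of added counts is at most $2/n$, so the output laws remain $\varepsilon$-separated.

Assign to each codeword the corner $x$ with $x_t\in\{2^jn^{-3}:j\ge0\}$ and $x_t\le c_t<2x_t$. Each $x_t$ takes one of $O(\log n)$ values, which we call *levels*. Applying Lemma 4 to each corner with $\Delta=\mathrm{diag}(x)$ gives

$$
\log M^*\le\max_x\tfrac12\log\det(I+nF)+O(n\log\log n). \tag{14}
$$

By (13) and the Fisher information of a Poisson variable,

$$
\|v\|_F^2=\begin{cases}\mathrm{Var}_x\big(\sum_tv_t\hat N_t\big)&\text{for }\mathcal P_S,\\[1mm] \sum_{k\le\bar n}\big(\sum_tv_tx_tp_{k-t}\big)^2/\,\mathbb E_xY_k&\text{for }\mathcal P_{\rm ind}.\end{cases} \tag{15}
$$

In both cases $F_{tt}\le CK$. Put $q=\lceil\log^2n\rceil$. If $K<q$, Hadamard's inequality in (14) already proves both upper bounds. We therefore assume $K\ge q$.

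*Good slots.* Fix a corner $x$. Call $t\in[\![n]\!]$ *good* if

- (i) some slot $t'\in(t,t+q]$ has $x_{t'}=x_t$, and
- (ii) at least $K/q$ slots $s\in[t-K,t-2]$ have $x_s=x_t$.

At each level, the slots violating (i) are more than $q$ apart, so there are at most $n/q+1$ of them. For (ii), divide $[\![n]\!]$ into at most $2n/K$ intervals of length at most $K$. In each interval, at most $K/q+2$ slots of a given level violate (ii). Altogether, only $O(n/\log n)$ slots are not good.

For good $t$ put $v^t=\mathbf 1_{\{t\}}-\mathbf 1_{\{t'\}}$, and for the other slots put $v^t=\mathbf 1_{\{t\}}$. We claim that every good $t$ satisfies

$$
\|v^t\|_F^2\le\begin{cases}Cq^4/\sqrt K&\text{for }\mathcal P_S,\\ Cq^4/K&\text{for }\mathcal P_{\rm ind}.\end{cases} \tag{16}
$$

*Proof of (16) for $\mathcal P_S$.* Let $t\le i<t'$. At time $i-1$, the molecules from the slots in (ii) have ages between $1$ and $2K$. Lemma 1(3) gives $\Gamma_i\ge\gamma x_t\sqrt K/q$. By (13), Lemma 5 and the triangle inequality,

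$$
\mathbb E\Big(\sqrt{\hat N_t}-\sqrt{\hat N_{t'}}\Big)^2=x_t\Big\|\sqrt{V_x^t}-\sqrt{V_x^{t'}}\Big\|^2\le\frac{Cq^3}{\sqrt K}.
$$

Put $\Theta=\hat N_t+\hat N_{t'}$. On the event $\Theta\le\ln n$,

$$
(\hat N_t-\hat N_{t'})^2\le2\ln n\,\Big(\sqrt{\hat N_t}-\sqrt{\hat N_{t'}}\Big)^2.
$$

On its complement, $(\hat N_t-\hat N_{t'})^2\le\Theta^2\le e^{2\Theta}/n$. Jensen's inequality gives $\mathbb Ee^{2\Theta}\le\mathbb Ee^{2(N_t+N_{t'})}\le C$. Thus $\|v^t\|_F^2\le Cq^3\ln n/\sqrt K+C/n$, which proves the first case.

*Proof of (16) for $\mathcal P_{\rm ind}$.* Note that $\omega_{k+K}\ge\omega_k/2$. By (ii) and Lemma 1(1),

$$
\mathbb E_xY_{t+k}\ge\gamma x_t(K/q)\,\omega_k^{3/2}\qquad(0\le k\le\bar n-t).
$$

Since $|p_j-p_{j-1}|\le\sigma_j$, we also have

$$
(p_k-p_{k-(t'-t)})^2\le q\sum_{j\ge0,\ k-q<j\le k}\sigma_j^2.
$$

For these $j$ we have $\omega_k\ge\omega_j/2$, because $q\le K$. Now (15) and Lemma 1(2) give

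$$
\|v^t\|_F^2\le\frac{Cq^3}K\sum_{j=0}^{2n}\frac{\sigma_j^2}{\omega_j^{3/2}}\le\frac{Cq^3}K\sum_{j=0}^{2n}\frac1{j+1}\le\frac{Cq^4}K.
$$

*Conclusion.* The matrix with columns $v^1,\dots,v^n$ is triangular with unit diagonal. Hadamard's inequality in this basis gives

$$
\det(I+nF)\le\prod_t\big(2+n\|v^t\|_F^2\big).
$$

The slots that are not good contribute $O(n)$ in total to the logarithm. By (16), each good slot contributes at most $\log(n/\sqrt K)+O(\log\log n)$ for $\mathcal P_S$, and at most $\log(n/K)+O(\log\log n)$ for $\mathcal P_{\rm ind}$. Substituting in (14) completes the proof of Theorem 2. ∎

## 4 Summary and Future Directions

The ISI taps fix the law of every count, but they do not fix the DI capacity. For boundedly many counts and sublinear memory, the capacity is governed by $\Phi$ in place of $|\hat p|^2$, and repeated counting can turn a zero capacity into a positive one. For a passive sphere at a fixed gap from the transmitter, the loss caused by ISI is half of what independent counts predict.

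The following questions are not answered here.

- **General traces.** Theorem 1 needs a fixed $m$, and Theorem 2 treats one family with unbounded traces. We do not have a formula for arbitrary trace laws.
- **Diffusion between streamlines.** The loop of Corollary 2 has constant lap times. Theorem 1 also covers $m$ laps with fluctuating times, but $\Phi$ remains to be evaluated for realistic flows.
- **Lingering background.** Our background counts are independent, as in [1]. Background molecules that are themselves counted repeatedly define a different channel.
- **Explicit codes.** The decoding metrics are explicit, but the codebook comes from a pigeonhole argument.

## Appendix A. Upper Bound for the Variance

We prove the second inequality in (8) for the metric (12). We use the Fock space identity [17, Theorem 1.1] in the following form. Let $f$ be a square-integrable function of finitely many independent Poisson variables $\eta_E$ with means $\nu(E)$. Let $\nabla_Ef$ be the increment of $f$ when $\eta_E$ is raised by one. Then

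$$
\mathrm{Var}f=\sum_{j\ge1}\frac1{j!}\sum_{E_1,\dots,E_j}\nu(E_1)\cdots\nu(E_j)\big(\mathbb E\,\nabla_{E_1}\cdots\nabla_{E_j}f\big)^2. \tag{17}
$$

Take $\nu=\nu_{c'}$ and put $\beta_B=(\mu(w),\zeta^Be^{\mu(u)})$, which vanishes for $|B|>m$. Since $\nabla_E\Pi=\chi_E\Pi$,

$$
\mathbb E\,\nabla_{E_1}\cdots\nabla_{E_j}T_{c,w}=\big(\mu(w),\chi_{E_1}\cdots\chi_{E_j}e^{\mu(u)}\big)=\sum\beta_{B_1\cup\dots\cup B_j}.
$$

The last sum runs over pairwise disjoint nonempty sets $B_i\subset E_i$. It vanishes for $j>m$. Only sets with $|E_i|\le m$ have positive weight in (17), and for these the sum has at most $2^{mj}$ terms.

Apply the Cauchy–Schwarz inequality to this sum, and then sum over the $E_i$ using

$$
\sum_{E\supset B}\nu(E)\le\lambda+\mu_B(c')\le\lambda+1.
$$

A set with at most $m$ elements has at most $m^m$ ordered partitions into $j\le m$ blocks. Therefore

$$
\mathrm{Var}_{c'}T_{c,w}\le\sum_{j=1}^m2^{mj}(\lambda+1)^jm^m\sum_{B\ne\emptyset}\beta_B^2\le C\sum_{B\ne\emptyset}\beta_B^2.
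$$

The number $\beta_B$ is the sum over $A\supset B$ of $\mu_A(w)$ times the coefficient of $\zeta^{A\setminus B}$ in $e^{\mu(u)}$. This coefficient is $1$ for $A=B$. For every other $A$ with $|A|\le m$, its modulus is at most $m^mh_A$. By Cauchy–Schwarz and (10),

$$
\big(\beta_B-\mu_B(w)\big)^2\le\Big(m^m\sum_{A\supset B}b_Ah_A\Big)^2\le C\sum_{A\supset B}b_Ah_A^2.
$$

Each $A$ with $b_A>0$ has at most $2^m$ subsets. Summing over $B$ and using (11) gives $\sum_B(\beta_B-\mu_B(w))^2\le C\|u\|_G^2$. Hence

$$
\sum_{B\ne\emptyset}\beta_B^2\le2\|w\|_G^2+C\|u\|_G^2.\qquad∎
$$

## Appendix B. The Toeplitz Determinant

Estimate (9) is a finite form of Szegő's theorem [18]. We include a proof because $\Phi$ varies with $n$.

Let $v$ be a unit eigenvector of $G$. Then $|\hat v|^2/2\pi$ is a probability density on $[-\pi,\pi]$, and Jensen's inequality gives

$$
\log\big(v^{\mathsf T}(I+nG)v\big)=\log\int(1+n\Phi)|\hat v|^2\frac{d\theta}{2\pi}\ge\int\log(1+n\Phi)\,|\hat v|^2\frac{d\theta}{2\pi}.
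$$

Sum over an orthonormal eigenbasis, for which $\sum_v|\hat v(\theta)|^2=n$. This proves the lower bound.

For the upper bound, fix $\theta$ and put $\theta_j=\theta+2\pi j/\bar n$. Consider the Hermitian $\bar n\times\bar n$ matrix with entries

$$
\frac1{\bar n}\sum_{j=1}^{\bar n}\big(1+n\Phi(\theta_j)\big)e^{-\mathrm i(s-t)\theta_j}.
$$

Its eigenvalues are $1+n\Phi(\theta_j)\ge1$. Its leading $n\times n$ block is $I+nG$, because $|\ell-(s-t)|<\bar n$ whenever $|\ell|<K$ and $s,t\in[\![n]\!]$. Eigenvalue interlacing gives

$$
\log\det(I+nG)\le\sum_{j=1}^{\bar n}\log\big(1+n\Phi(\theta_j)\big).
$$

Averaging over $\theta$ proves the upper bound. ∎

## Appendix C. Proof of Lemma 1

Put $r_0=r+d$, and recall that $r\ge1$. The radius $\|X\|$ is a three-dimensional Bessel process. It is Markov, and its transition density over time $k$ is [19]

$$
f_k(y,v)=\frac vy\cdot\frac{e^{-(v-y)^2/2k}}{\sqrt{2\pi k}}\,\big(1-e^{-2yv/k}\big),\qquad y,v>0.
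$$

**Part 1.** The density of $X_{k+1}$ is at most $(k+1)^{-3/2}$, which gives the upper bound. The receiver contains a ball of radius $b=\min\{r,\sqrt{k+1}\}$ lying within distance $d+2b$ of $X_0$. On this ball the density is at least $\gamma(k+1)^{-3/2}$, which gives the lower bound.

**Part 2.** The case $k=0$ is trivial. For $k\ge1$, given $\|X_k\|=v$, the next sample can lie on the other side of the boundary only if $\|X_{k+1}-X_k\|\ge|v-r|$. This has probability at most $Ce^{-(v-r)^2/4}$. From $v\le r(1+|v-r|)$ and $r\le r_0\le(1+d)r$ we get

$$
f_k(r_0,v)\le Ck^{-1/2}\min\{1,K/k\}\,(1+|v-r|)^2.
$$

Integrating the product of the two bounds over $v$ proves the claim.

**Part 3.** For $y,v\in\mathcal I$ and $1\le k\le2K$, we have $v/y\ge1/3$, $|v-y|\le d$ and $2yv/k\ge1$. Hence

$$
f_k(y,v)\ge\gamma/\sqrt k. \tag{18}
$$

Take $y=r_0$ and integrate over $v\in\mathcal I$.

**Part 4.** For $y\in\mathcal I$ we have $r_0/2\le y\le2r_0$, and so $1-e^{-2yv}\ge\frac12(1-e^{-2r_0v})$. Pair the points $y=r_0\pm h$ and use

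$$
e^{-(s-h)^2/2}+e^{-(s+h)^2/2}\ge2e^{-h^2/2}e^{-s^2/2}.
$$

This gives

$$
\int_{\mathcal I}f_1(y,v)\,dy\ge\gamma f_1(r_0,v)\qquad\text{for all }v>0. \tag{19}
$$

Now start at any radius in $\mathcal I$ and let $j\in\{1,2\}$. Consider the event that the radius lies in $\mathcal I$ at the times $1,\dots,j$. On this event the molecule is not counted at those times. By (18) and (19), the law of its radius at time $j+1$, restricted to the event, has density at least $\gamma f_1(r_0,\cdot)$. This is $\gamma$ times the density of the first sampled radius of a newly released molecule. By the Markov property, the law of its trace dominates $\gamma\,\mathrm{Law}(j+S)$. ∎

## References

[1] M. J. Salariseddigh, V. Jamali, U. Pereg, H. Boche, C. Deppe, R. Schober, "Deterministic identification for MC ISI-Poisson channel," arXiv:2211.11024.

[2] R. Ahlswede, G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory* 35 (1989), 15–29.

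[3] A. Noel, K. C. Cheung, R. Schober, "Optimal receiver design for diffusive molecular communication with flow and additive noise," arXiv:1308.0109.

[4] V. Jamali, A. Ahmadzadeh, W. Wicke, A. Noel, R. Schober, "Channel modeling for diffusive molecular communication: a tutorial review," *Proc. IEEE* 107 (2019), 1256–1301.

[5] R. Zheng et al., "Markov state-space modeling and channel characterization for DNA-based molecular communication," arXiv:2603.23394.

[6] M. J. Salariseddigh, U. Pereg, H. Boche, C. Deppe, V. Jamali, R. Schober, "Deterministic identification for molecular communications over the Poisson channel," arXiv:2203.02784.

[7] P. Colomer, C. Deppe, H. Boche, A. Winter, "Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates," *IEEE Trans. Inf. Theory* (2025).

[8] H. Boche, C. Deppe, S. Mahmoodi, G. Omidi, "Galaxy codes: advancing achievability for deterministic identification via Gaussian channels," arXiv preprint, 2025.

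[9] P. Colomer, C. Deppe, H. Boche, A. Winter, "Optimal codes for deterministic identification over Gaussian channels: closing the capacity gap," arXiv:2604.11782.

[10] P. Colomer, C. Deppe, H. Boche, A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168.

[11] Y. Zhao, P. Colomer, H. Boche, C. Deppe, "Identification over Poisson ISI channels: feedback and molecular applications," arXiv:2504.20550.

[12] Y. Zhao, L. Miszewski, C. Deppe, M. Pierobon, "Identification for molecular communication based on diffusion channel with Poisson reception process," arXiv:2506.14360.

[13] M. J. Salariseddigh, C. Deppe, "Identification for colored Gaussian channels," arXiv:2604.04674.

[14] J. E. W. Huffmann, H. Boche, "Deterministic identification over additive Gaussian channels," arXiv:2608.27243.

[15] L. Giraitis, D. Surgailis, "Multivariate Appell polynomials and the central limit theorem," in *Dependence in Probability and Statistics*, Birkhäuser, 1986.

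[16] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi, "On combinatorial testing problems," *Ann. Statist.* 38 (2010), 3063–3092.

[17] G. Last, M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields* 150 (2011), 663–690.

[18] U. Grenander, G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[19] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
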